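# Learning curves for Gaussian processes on random graphs at large lengthscales: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process with a long correlation length should be learnable from few examples. We determine how few, for the random walk kernel on the giant component of a sparse random graph with leaves. The kernel can be normalised globally or locally. In both cases learning has a sharp threshold: the number of examples needed per vertex is, to exponential order, the cube root of the normalisation constant. The two constants decay at different stretched exponential rates, so local normalisation needs far fewer examples. Beyond the threshold we obtain the logarithm of the error from a master curve that does not depend on the degree distribution or the noise level. For global normalisation this last result requires finite degree moments. We also show that the standard eigenvalue approximation can fail completely: over a wide range of sample sizes it predicts vanishing error, while the true error tends to the prior variance.

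## 1. Introduction

A learning curve records how the average error of an inference method falls as examples accumulate. For Gaussian process (GP) regression, the usual approximations and bounds express it through the eigenvalues of the covariance kernel [2, 3]. Urry and Sollich [1] went further when the inputs are the vertices of a large sparse random graph. Their replica equations, solved numerically, predict the curve for any fixed kernel lengthscale.

The kernel in question is the random walk kernel [4]. With $A$ the adjacency matrix and $D$ the diagonal matrix of degrees $d_x$, put
$$L=I-D^{-1/2}AD^{-1/2},\qquad Q=I-L/a,\qquad \kappa_x=(Q^p)_{xx}.$$
Here $a\ge2$, and $t=p/a$ is the lengthscale. Under *global normalisation* the covariance $C$ is $Q^p$ divided by the vertex average of $\kappa_x$. Under *local normalisation*, advocated in [1], it is $C_{xy}=(Q^p)_{xy}/\sqrt{\kappa_x\kappa_y}$. Both priors have average variance one.

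We ask what this choice costs in data. **When the lengthscale is large, how many examples does each normalisation need?** The answer can be read off from the constant $\kappa$ that was divided out: learning sets in at $\kappa^{1/3+o(1)}$ examples per vertex.

Large lengthscales were studied in [5, 6] for random regular graphs. There the two normalisations agree, and the eigenvalue approximation gives a sample size that scales as a power of $p$. Mourtada and Rosasco [7] showed that eigenvalues determine the error up to a constant factor when the prior variance is bounded, and we use their leave-one-out argument. This alone does not answer the question. Global normalisation produces prior variances that diverge with $p$, and the spectrum of the locally normalised kernel is not a function of that of $L$.

With degree disorder the small eigenvalues of $L$ come from rare traps, as in the theory of Lifshitz tails [8]. Following Piau [9], Virág [10] and Müller and Stern [11], Heydenreich, Müller and Terveer [12] proved that the mean return probability on a supercritical Galton–Watson tree with leaves is $\exp(-\Theta(t^{1/3}))$. They leave the matching of the constants open. We need those constants, and also control of how traps are seen from distant vertices, so we derive both. We use Virág's islands [10] and the counting idea of Chen and Peres [13]. Our use of low moments to capture typical behaviour is in the spirit of [14].

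The following heuristic explains the result. Outside its trap, an eigenvector spreads like a hitting probability, exceeding $1/N$ at about $N$ vertices. With $\nu$ examples per vertex, the best placed example therefore sees amplitude $\nu$. Under global normalisation a trap of variance $\mu$ is then learned when $\nu^2\mu\gg1$, whereas eigenvalues would suggest $\nu\mu\gg1$. Local normalisation amplifies the tail of the eigenvector until it dominates the function on a whole cell of vertices, and a few examples anywhere in that cell suffice.

Section 2 defines the learning curve and states the theorem. Section 3 proves it, first for global and then for local normalisation. Section 4 draws consequences for specific ensembles and for the eigenvalue approximation, and section 5 concludes. The random walk estimates are proved in the appendix.

## 2. Learning curves

Let the degree distribution $(\mathsf p_d)$ have finite variance and $\mathsf p_1>0$. Let $\pi_k\propto(k+1)\mathsf p_{k+1}$ be the offspring law, with generating function $g$, and assume $g'(1)>1$. This covers the Erdős–Rényi and power law ensembles of [1].

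We define and normalise the GP on the giant component. The only property of the ensemble that we use is that this component converges locally in probability to $(T,o)$; see [15]. Here $T$ is the Galton–Watson (GW) tree with root degree law $\mathsf p$ and offspring law $\pi$ elsewhere, conditioned to be infinite. It obeys the mass transport principle $\mathbb E\sum_x\Phi(o,x)=\mathbb E\sum_x\Phi(x,o)$ for nonnegative equivariant $\Phi$. Moreover $\operatorname{Tr}X=\mathbb EX_{oo}$ is a trace on bounded equivariant operators [16].

As in [1], vertex $x$ carries an independent Poisson($\nu$) number $\gamma_x$ of examples. Each has Gaussian noise of fixed variance $\sigma^2>0$. We take $p=2h$ even and put $B=Q^h$. Then $C_{xy}=\langle b_x,b_y\rangle$, where $b_x$ is $B\delta_x$ divided by the square root of its normaliser. If the examples are at $x_1,x_2,\dots$, the posterior variance at $x$ is
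$$v_x=\min_c\Big(\Big\|b_x-\sum_j c_j b_{x_j}\Big\|^2+\sigma^2\|c\|^2\Big)=\max_z\frac{\langle b_x,z\rangle^2}{\|z\|^2+\sigma^{-2}\sum_y\gamma_y\langle b_y,z\rangle^2}.\tag{1}$$

The generalisation error $\epsilon$ is the expected vertex average of $v_x$ in the large-graph limit, taken at fixed $p$. Our statements hold for every limit point. Restricting $c$ or $z$ to a ball in (1) gives bounded local quantities. We may therefore prove upper bounds on $T$ from the first expression and lower bounds from the second, using finitely supported vectors.

Write $\kappa_{\rm glob}=\mathbb E\kappa_o$, and let $\kappa_{\rm loc}$ be a median of $\kappa_o$. The degree distribution enters through one constant. Let $x_0$ be the extinction probability, and let $x_*\in(x_0,1)$ maximise $x/g(x)$. For $x\in[x_0,x_*]$ put
$$\alpha=\log\frac{x}{g(x)},\qquad \beta(\alpha)=\log\frac{g(x)}{xg'(x)}.$$
As $\alpha$ increases from $0$ to its maximum $\alpha_*$, the function $\beta$ decreases to $0$. Define
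$$\theta=\int_0^{\alpha_*}\sqrt{\frac{\beta(\alpha)}{2\alpha}}\,d\alpha,\qquad I(u)=\frac1{\sqrt{3-2u}}-u .$$

**Theorem.** *As $p\to\infty$ with $a$ and $\sigma$ fixed,*
$$\log\kappa_{\rm glob}\sim-3(\theta^2t/4)^{1/3},\qquad \log\kappa_{\rm loc}\sim-3(\theta^2t)^{1/3}.\tag{2}$$
*For either normalisation let $\kappa$ be the corresponding constant, and let $\nu=\kappa^{u/3+o(1)}$.*

1. *If $u>1$ then $\epsilon\to1$. If $0\le u<1$ then $\epsilon\to0$.*
2. *For global normalisation and $0\le u<1$, we have $\epsilon\ge\kappa^{2I(u)/3+o(1)}$. Equality holds if all moments of the degree distribution are finite.*
3. *For local normalisation and $0\le u<1$, we have $\epsilon=\kappa^{I(u)/3+o(1)}$.*

## 3. Trap analysis

Put $\eta=1/\log p$, $q=1+\eta$ and $\ell=p^{0.35}$. An *energy* is a number between two fixed positive multiples of $p^{-2/3}$. We write $X\lesssim Y$ if $X\le e^{o(p^{1/3})}Y$, with a deterministic factor that is uniform over such energies and over times $\tau\le p$. The relation $X\approx Y$ means that both inequalities hold. Polynomial factors are thus ignored, and $Y^q\approx Y$ whenever $\log Y=O(p^{1/3})$.

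Define
$$n(E)=e^{-\theta/\sqrt E},\qquad Z(s)=\sup_E n(E)e^{-sE},\qquad w(E)=e^{-sE}/Z(s).$$
We take $s=t$ for global and $s=t/2$ for local normalisation. Put $\Lambda=(2\theta^2s)^{1/3}$ and substitute $\theta/\sqrt E=\xi\Lambda$. This gives $Z(s)=e^{-3\Lambda/2}$ and $w=e^{(3-\xi^{-2})\Lambda/2}$. For $u<3/2$ there is therefore an energy $E_u$ with
$$w(E_u)=e^{u\Lambda},\qquad n(E_u)w(E_u)=e^{-I(u)\Lambda}.\tag{3}$$
The product $nw$ increases to $1$ at $E_1$ and then decreases. Note that $E_u$ decreases with $u$.

**Traps.** For a finite vertex set $W$ let $\operatorname{vol}W=\sum_{x\in W}d_x$, and let $\partial W$ be its edge boundary. Let $\lambda(W)$ be the least eigenvalue of the principal submatrix $L_W$, and put $\lambda'(W)=\max_{y\in W}\lambda(W\setminus\{y\})$. A *hanging tree* is a finite tree attached by one edge at its root.

**Lemma 1.** *Let $F$ be a GW tree with offspring law $\pi$ and an extra edge at its root. Then $\mathbb P(|F|=k)\le e^{-\alpha_*k}$, and $\mathbb P(|F|<\infty,\ \lambda(F)\le E)=n(E)^{1+o(1)}$ as $E\to0$.*

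Call a finite connected set $W$ *thin* if $|\partial W|\le\eta\operatorname{vol}W$. Let $\mathbb E_W$ denote the average obtained by attaching independent GW trees to the boundary edges of a given shape $W$.

**Lemma 2.** *There are weights $\mathfrak m(W)$ on thin shapes such that, for $\Phi\ge0$,*
$$\mathbb E\sum_{W\ni o\ \rm thin}d_o\,\Phi(W,T)\le\sum_W\mathfrak m(W)\,\mathbb E_W\Phi .$$
*They satisfy*
$$\mathfrak m(\operatorname{vol}>k)=O(e^{-ck}),\qquad \mathfrak m(\lambda\le E)\lesssim n(E),\qquad \mathfrak m(\lambda'\le E)\lesssim n(E)^2.$$

Section A.2 singles out disjoint, mutually non-adjacent thin sets called *islands*. Every branch leaving an island is infinite.

An *$E$-trap* is a thin set with $\operatorname{vol}W>\ell$ or $\lambda(W)\le(1+3\eta)E$. Let $S_E$ be the union of all $E$-traps, and $S_E^*$ the union of those that are islands. By Lemma 2,
$$\mathbb E[d_o;\,o\in S_E]\lesssim n(E).\tag{4}$$

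**Decay away from traps.** Entries of $Q^\tau$ are sums of nonnegative path weights. We use the norms
$$\|z\|_r^r=\sum_xd_x^{1-r/2}|z_x|^r,\qquad r\in\{q,2\},$$
in which $Q$ is a contraction. Note that $\|z\|=\|z\|_2\le\|z\|_q$. The key estimate is that the killed walk decays at the same rate in both norms, although $q\to1$.

**Lemma 3.** *Suppose every island $W\not\subset S$ has $\operatorname{vol}W\le\ell$ and $\lambda(W\setminus S)\ge(1+3\eta)E$. Then $L_{S^c}\succeq(1+\eta)E$, and $\|(Q_{S^c})^\tau\|_{r\to r}\lesssim e^{-\tau E/a}$ for $r\in\{q,2\}$.*

This applies to any $S\supset S_E^*$. Split $Q^\tau=Q^\tau_{\le E}+Q^\tau_{>E}$ into the paths that meet $S_E$ and those that avoid it, and split $B$ in the same way. For an equivariant matrix $X$ put
$$[X]_r^r=\mathbb E\,d_o^{1-r/2}\|X\delta_o\|_r^r.$$
By mass transport, this is invariant under transposition. Multiplying $X$ on either side by a symmetric matrix therefore costs at most the operator norm of that matrix.

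Take a geometric grid of energies with ratio $1+\eta$, and let $E'<E''$ be neighbours in it. The paths that avoid $S_{E'}$ and meet $S_{E''}$ are bounded entrywise by $\sum_jQ^j_{>E'}1_{S_{E''}}Q^{\tau-j}_{>E'}$. Lemma 3 and (4) then give
$$[Q^\tau_{\le E}]_r^r\lesssim\sup_{E'\le E}n(E')e^{-r\tau E'/a}\qquad(\tau\le p),\tag{5}$$
$$[Q^\tau_{>E}]_r^r\lesssim\sup_{E'\ge E}n(E')e^{-r\tau E'/a}\qquad(\tau=h,p).\tag{6}$$
Here the ends $E_-$ and $E_+$ of the grid are a small and a large multiple of $p^{-2/3}$. Their contributions, $n(E_-)$ and $e^{-r\tau E_+/a}$, are then negligible. In particular
$$[B]_q\lesssim Z(t/2),\qquad [B]_2^2\lesssim Z(t),\qquad [Q^p]_q\lesssim Z(t).\tag{7}$$

**Seeing a trap from a distance.** Put $R(x,y)=\max_{\tau\le h}Q^\tau_{xy}$. Let $W$ be connected, with $\operatorname{vol}W\le\ell$ and $\lambda=\lambda(W)=O(p^{-2/3})$. Then some boundary edge has an endpoint $y\in W$ such that
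$$B_{xy}\gtrsim R(x,y)\,e^{-t\lambda/2}\quad\text{for all }x.\tag{8}$$
To see this, let $\phi\ge0$ be the unit ground state of $L_W$. Pairing its eigenvalue equation with $\sqrt d$ shows that the sum of $\phi_y/\sqrt{d_y}$ over boundary edges is at least $\lambda\ge\ell^{-2}$. So some such $y$ has $\phi_y\ge\ell^{-3}$. Now use $B_{xy}\ge Q^\tau_{xy}Q^{h-\tau}_{yy}$ and $Q^j_{yy}\ge\phi_y^2(1-\lambda/a)^j$.

**Lemma 4.** *Let $1\le N\le e^{O(p^{1/3})}$. One can select distinct vertices $x_1,\dots,x_N$ of $T$ whose subtrees are independent GW trees conditioned to be finite. There is an event $\mathcal G$ on which these subtrees have volume at most $\ell$ and $R(o,x_k)\gtrsim1/N$ for every $k$. It satisfies*
$$\mathbb P(\mathcal G^c)\lesssim\delta_N:=\sum_{d>N}d\,\mathsf p_d+e^{-c\ell},\qquad \mathbb E\Big[\frac1N\sum_k\Phi(x_k);\,\mathcal G\Big]\lesssim\mathbb E\Phi(o)$$
*for every equivariant $\Phi\ge0$.*

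Finite degree variance gives $\delta_N\lesssim1/N$.

We will also apply these estimates to an infinite GW branch attached to a vertex $y$ of degree at most $\ell$. Turn $y$ into a leaf and make it the root. We mark the resulting tree, and quantities computed in it, by $^\circ$. Its law is that of $T$ given $d_o=1$, so upper bounds on expectations persist up to a constant. Of the steps that involve the branch, only those along the attaching edge change weight, by the factor $\sqrt{d_y}$. Cutting paths at their last visit to the root gives $R(y,x)\gtrsim R^\circ(o,x)$.

**Lemma 5.** *Let $E$ be an energy with $e^{-tE/2}\ge Z(t/2)^{1-c}$ for a fixed $c>0$. There is an event $\mathcal A$, with $\mathbb P(\mathcal A)\approx n(E)$, on which $o$ is the root of a hanging tree of volume at most $\ell$ with $\lambda\sim E$. Given $\mathcal A$, the remaining branch is an infinite GW tree, and with probability $1-o(1)$,*
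$$\|Q^\tau\delta_o\|_q\lesssim e^{-\tau E/a}\quad\text{for all }\tau\le h.\tag{9}$$

The hypothesis holds for $E=E_u$ with $0<u\le1$, for both choices of $s$.

**The normalisation constants.** By (7), $\kappa_{\rm glob}\lesssim Z(t)$. Apply (8) on the event $\mathcal A$, with $s=t$ and $E=E_1$. This gives the reverse bound, so $\kappa_{\rm glob}\approx Z(t)$.

Likewise (7) gives $\mathbb E\sqrt{\kappa_o}\lesssim Z(t/2)$. For the lower bound take $s=t/2$. Use Lemma 4 with $N\approx1/n(E_1)$, chosen so that at least $p$ of the subtrees are expected to have $\lambda\le E_1$. One of them does, except with probability $e^{-p}$. Then (8) gives $\sqrt{\kappa_o}\gtrsim n(E_1)e^{-tE_1/2}=Z(t/2)$ on $\mathcal G$. Hence there is a deterministic $\kappa_-$ with
$$\kappa_-\approx\kappa_{\rm loc}\approx Z(t/2)^2,\qquad \mathbb P(\kappa_o<\kappa_-)\lesssim e^{-\Lambda}\quad(s=t/2).\tag{10}$$
This proves (2).

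### 3.1. Global normalisation

Here $s=t$, $\kappa\approx Z(t)$ and $\nu^2\approx e^{-u\Lambda}$.

**No learning for $u>1$.** Take $E=E_{u'}$ with $1<u'<\min(u,3/2)$. The choice $z=b_o$ in (1) gives
$$C_{oo}-v_o\le\min(C_{oo},X),\qquad X=\sigma^{-2}\sum_x\gamma_xC_{ox}^2.$$
By Lemma 3, $C_{oo}\lesssim\|B_{\le E}\delta_o\|^2/\kappa+w(E)$. The first term has mean $\lesssim e^{-I(u')\Lambda}$, by (5). For the second, $\min(w,X)\le w^{1-q/2}X^{q/2}$ and $X^{q/2}\le\sigma^{-q}\sum_x\gamma_xC_{ox}^q$. By (7),
$$\mathbb E\min(w,X)\lesssim\nu\sqrt{w(E)}\approx e^{-(u-u')\Lambda/2}.$$
Thus $\epsilon\to1$.

**Lower bound for $u<1$.** Take $E=E_{u'}$ with $u<u'<1$. Put $\mu=w(E)$ and work on $\mathcal A$, with $z=\delta_o$ in (1). By (8) the numerator is $\gtrsim\mu$. By (9) and Markov's inequality, with conditional probability at least $1/2$,
$$\sum_x\gamma_xB_{xo}^2/\kappa\le\Big(\sum_x\gamma_xB_{xo}^q\Big)^{2/q}\Big/\kappa\lesssim\nu^2\mu .$$
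So $\epsilon\gtrsim n(E)\mu/(1+\nu^2\mu)\approx n(E)/\nu^2$. Letting $u'\downarrow u$ gives $\epsilon\gtrsim e^{-I(u)\Lambda}$.

**Upper bound for $u<1$.** The error decreases with $\nu$ and $I$ is continuous, so we may assume $u>0$. Put $E=E_u$ and $N=\lceil p/\nu\rceil$. We show that
$$\epsilon\lesssim e^{-I(u)\Lambda}+\delta_N.\tag{11}$$
This completes the global case: $\delta_N\lesssim\nu$ always, and $\delta_N$ is smaller than every power of $\nu$ when all moments are finite.

*Step 1: reduction to islands.* Let $S=S_E^*$, and let $\Pi$ be the spectral projection of $L$ on $[0,E]$. For $z=\Pi z$, Lemma 3 gives
$$\sqrt{(1+\eta)E}\,\|1_{S^c}z\|\le\|L^{1/2}1_{S^c}z\|\le\sqrt E\|z\|+\sqrt2\|1_Sz\|.$$
Hence $\|z\|\le p\|1_Sz\|$. It follows that $\operatorname{Tr}\Pi\le p^2\,\mathbb P(o\in S)$ and $I\preceq8p^2(1_S+I-\Pi)$. The first bound holds at every energy, so
$$\operatorname{Tr}\Pi\lesssim n(E),\qquad \operatorname{Tr}C(I-\Pi)\lesssim\sup_{E'\ge E}n(E')w(E').\tag{12}$$
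The posterior covariance lies between $0$ and $C$. Taking its trace against the operator inequality yields
$$\epsilon\lesssim e^{-I(u)\Lambda}+\mathbb E[v_o;\,o\in S].$$
Since $v_o\le1/\kappa$, Lemma 2 lets us discard islands with volume above $\ell$, or with $\lambda$ below a sufficiently small multiple of $p^{-2/3}$.

Fix a remaining shape $W$. We work under $\mathbb E_W$, always restricted to the event that $W$ is an island of an infinite tree. Let its branches $T_i$ be attached at $y_i\in W$. Recall that $w(E_0)=1$, and write
$$\lambda=\lambda(W),\qquad\bar\lambda=\min(\lambda'(W),E_0),\qquad\mu=w(\lambda),\qquad\bar\mu=w(\bar\lambda).$$

*Step 2: the island has one dominant mode.* Let $\tilde Q$ be $Q$ killed on $S'=S^*_{E_0}\setminus W$. Lemma 3 gives $\|\tilde Q^\tau\|\lesssim e^{-\tau\lambda/a}$. Apply the lemma again, killing also the vertex that defines $\lambda'(W)$. By the min–max principle there is a unit vector $\psi$ such that
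$$|\tilde Q^\tau\delta_y|_\perp\lesssim e^{-\tau\bar\lambda/a},$$
where $|\cdot|_\perp$ is the distance to $\mathbb R\psi$.

The coupling to the other traps is measured by
$$\varrho=\sum_i\sum_{\tau\le h}e^{\tau\lambda/a}\|Q^\tau_{\le E_0}\delta_o\|_q ,$$
where the $i$th term is computed in $T_i^\circ$. In (5), treat the energies above and below $\lambda$ separately. This gives
$$\mathbb E_W\varrho\lesssim n(E_0)+Z(t/2)e^{t\lambda/2}.\tag{13}$$

Let $\Delta$ be the maximum of $e^{\tau\lambda/a}\|(Q^\tau-\tilde Q^\tau)\delta_y\|$ over $y\in W$ and $\tau\le h$. Cut each contributing path at its first excursion from $W$ that meets $S'$. The initial piece is a $\tilde Q$-path, and the excursion is counted in $\varrho$. If the excursion returns, the remainder is an unrestricted path from $W$. Therefore
$$\Delta\le\Theta\varrho(1+\Delta)$$
for a deterministic $\Theta$ with $1\le\Theta\lesssim1$. On the event $\Theta\varrho\le1/2$ we obtain, for all $y\in W$ and $\tau\le h$,
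$$\|Q^\tau\delta_y\|\lesssim e^{-\tau\lambda/a},\qquad|Q^\tau\delta_y|_\perp\lesssim e^{-\tau\bar\lambda/a}+\varrho e^{-\tau\lambda/a}.\tag{14}$$
In particular $\|b_y\|\lesssim\sqrt\mu$ and $|b_y|_\perp\lesssim J:=\sqrt{\bar\mu}+\varrho\sqrt\mu$.

*Step 3: one example measures that mode.* Choose the branch $T_i$ for which (8) holds at $y_i$, and apply Lemma 4 in $T_i^\circ$. On $\mathcal G$ every selected vertex has $\|b_{x_k}\|\gtrsim\nu\sqrt\mu$. The quantity $\zeta^2=N^{-1}\sum_k\kappa^\circ_{x_k}/\kappa$ satisfies $\mathbb E_W[\zeta^2;\mathcal G]\lesssim1$.

For $x\in T_i$, decompose paths at their first entrance to $W$:
$$B\delta_x=(Q_{T_i})^h\delta_x+\sum_{\tau\le h}\big(f_\tau(x)+f'_\tau(x)\big)Q^{h-\tau}\delta_{y_i}.$$
Here $f_\tau$ counts the entrance paths that avoid $S'$, and $f'_\tau$ those that meet it. The first term has norm at most $\sqrt{\kappa_x^\circ}$. Reversing paths gives $\|f_\tau\|_q\lesssim e^{-\tau E_0/a}$ by Lemma 3, and $\|f_\tau'\|_q\le\varrho e^{-\tau\lambda/a}$. By Hölder's inequality,
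$$N^{-1}\sum_k|z(x_k)|\le N^{-1/q}\|z\|_q\lesssim\|z\|_q/N.\tag{15}$$
Together with (14) this gives $N^{-1}\sum_k|b_{x_k}|_\perp\lesssim\zeta+\nu J$. At least half of the $x_k$ are within twice this average. Except with probability $e^{-p/2}$, one of them, say $x$, carries an example.

Using that example alone in (1),
$$\sqrt{v_y}\le|b_y|_\perp+2\frac{\|b_y\|}{\|b_x\|}\big(|b_x|_\perp+\sigma\big).$$
Indeed, take the coefficient $0$ if $|b_x|_\perp\ge\|b_x\|/2$, and $\langle b_y,\psi\rangle/\langle b_x,\psi\rangle$ otherwise. Thus, for every $y\in W$,
$$v_y\lesssim\bar\mu+\varrho\mu+(1+\zeta^2)/\nu^2,\tag{16}$$
outside an event of probability $\lesssim\mathbb E_W\varrho+\delta_N$.

*Step 4: the exceptional event.* There we use $v_y\le C_{yy}$. We claim that $C_{yy}\lesssim\mu+Y$, where $\mathbb E_WY\lesssim1$.

Take an energy grid ending at $E_+=\lambda/(1+4\eta)$, so that $W$ is not a trap at any grid energy. Paths avoiding $S^*_{E_+}$ contribute $\lesssim\mu$. Next consider the paths that avoid $S^*_{E'}$ but meet $S^*_{E''}$, for neighbouring grid energies. Cut them at that first meeting and at the preceding visit to $W$. Bound the outer pieces by Lemma 3 and the middle piece by (5). Their contribution to $B\delta_y$ has mean square norm
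$$\lesssim\max_{\tau\le h}e^{-2(h-\tau)E''/a}\sup_{\tilde E\le E''}n(\tilde E)e^{-2\tau\tilde E/a}\le Z(t).$$
Paths meeting the bottom level contribute $\lesssim n(E_-)\le Z(t)$ in the same way. Dividing by $\kappa$ proves the claim.

*Step 5: summing over islands.* By (13), (16) and Step 4,
$$\mathbb E_W\max_{y\in W}v_y\lesssim\nu^{-2}+\bar\mu+\mu\big[n(E_0)+Z(t/2)e^{t\lambda/2}+\delta_N\big].$$
Sum this using Lemma 2, grouping shapes by $\lambda$ and $\lambda'$. Since $\sup nw=1$ and $\sup n^2w=Z(t/2)^2/Z(t)$, the sum is
$$\lesssim n(E)/\nu^2+n(E_0)+Z(t/2)^2/Z(t)+\delta_N .$$
The first term is $\approx e^{-I(u)\Lambda}$. The next two are $e^{-\Lambda/\sqrt3}$ and $e^{-\frac32(2^{2/3}-1)\Lambda}$. Both are smaller, because $I(u)\le1/\sqrt3<\frac32(2^{2/3}-1)$. This proves (11).

### 3.2. Local normalisation

Now $s=t/2$, $\nu\approx e^{-u\Lambda}$ and $\|b_x\|=1$. Call $x$ *bad* if $\kappa_x<\kappa_-$, and *good* otherwise. By (10), bad vertices have density $\lesssim e^{-\Lambda}$. For a given energy $E$ put $z_x=B_{>E}\delta_x/\sqrt{\kappa_x}$, so that $\|z_x\|\le1$.

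**No learning for $u>1$.** Take $E=E_{u'}$ with $1<u'<\min(\frac32,\frac{1+u}2)$, and use $z_o$ in (1). By (5),
$$\mathbb E[\|b_o-z_o\|;\,o\text{ good}]\lesssim e^{-I(u')\Lambda}.$$
So the numerator tends to $1$ in probability. It remains to show that $\sum_x\gamma_x\langle b_x,z_o\rangle^2\to0$ in probability for good $o$.

For good $x$, bound the square by the $q$th power. The mean contribution is at most
$$\nu\kappa_-^{-q}[BB_{>E}]_q^q\lesssim\nu e^{-tE/2}/Z(t/2)\approx e^{(u'-u)\Lambda}.$$
For bad $x$, exchange $o$ and $x$ by mass transport. The mean contribution is at most
$$\nu\,\mathbb E[\|B_{>E}b_o\|^2;\,o\text{ bad}]/\kappa_-\lesssim\nu e^{-\Lambda}w(E)^2\approx e^{(2u'-1-u)\Lambda}.$$
Both tend to zero, so $\epsilon\to1$.

**Lower bound for $u<1$.** Put $M_{xy}=B_{xy}/\sqrt{\kappa_x}$, so that $\sum_yM_{xy}^2=1$. Use $z=\delta_y$ in (1), and apply Jensen's inequality to the examples. Average over $y$ with weights $M_{xy}^2$ and apply mass transport. The result is
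$$\epsilon\ge\mathbb E\,\frac{\sum_xM_{xo}^4}{1+\nu\sigma^{-2}\sum_xM_{xo}^2}.\tag{17}$$
Take $E=E_{u'}$ with $u<u'<1$. Put $m=w(E)$ and condition on $\mathcal A$. The following bounds hold with conditional probability $1-o(1)$, by Markov's inequality where needed.

In the denominator, the good vertices contribute at most $\kappa_-^{-q/2}\|B\delta_o\|_q^q\lesssim m$ to the sum, by (9). The contribution of the bad vertices has unconditional mean $\mathbb P(o\text{ bad})\lesssim e^{-\Lambda}\le n(E)$. Given $\mathcal A$, it is therefore $\lesssim1$.

For the numerator, apply Lemma 4 to the infinite branch at $o$, with $N=\lceil m\rceil$. By (8),
$$B_{x_ko}\gtrsim e^{-tE/2}/m=Z(t/2).$$
Splitting paths according to whether they visit $o$ gives
$$\sqrt{\kappa_x}\le\sqrt{\kappa^\circ_x}+\sum_{\tau\le h}Q^\tau_{xo}\,\|Q^{h-\tau}\delta_o\|.$$
Average this over the $x_k$. The first term is $\lesssim Z(t/2)$, by Lemma 4 and (7). So is the second, by (9) and (15). Hence half of the $x_k$ have $M_{x_ko}\gtrsim1$, and the numerator is $\gtrsim m$.

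Thus $\epsilon\gtrsim n(E)m/(1+\nu m)\approx n(E)/\nu$. Letting $u'\downarrow u$ gives $\epsilon\gtrsim e^{-I(u)\Lambda}$.

**Upper bound for $u<1$.** We begin on a finite graph, following [7]. An extra example at $x$ changes $v_x\le1$ into $v_x/(1+v_x/\sigma^2)$. Put $\Gamma=\sum_x\gamma_xb_xb_x^{\mathsf T}$. The Poisson size-bias identity gives
$$\frac{\nu}{1+\sigma^{-2}}\,\mathbb E\sum_xv_x\le\mathbb E\sum_x\gamma_xv_x=\mathbb E\operatorname{tr}\Gamma(I+\Gamma/\sigma^2)^{-1}.$$
For any subspace $H$, the last trace is at most $\sigma^2\dim H+\sum_x\gamma_x\operatorname{dist}(b_x,H)^2$.

Given a vertex set $S$, let $H$ be spanned by the vectors $Q^\tau\delta_y$ with $y\in S$ and $\tau\le h$. It contains the part of $b_x$ made of paths that meet $S$. Approximate $S_E$ by sets defined through bounded neighbourhoods. The remaining quantities are bounded and local, so we may pass to the limit:
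$$\epsilon\lesssim\mathbb P(o\in S_E)/\nu+\mathbb E\|z_o\|^2 .$$
Take $E=E_u$. The first term is $\lesssim e^{-I(u)\Lambda}$, by (4). By (6), the second is at most
$$\mathbb P(o\text{ bad})+[B_{>E}]_q/\sqrt{\kappa_-}\lesssim e^{-\Lambda}+e^{-I(u)\Lambda}.$$
Since $I(u)<1$, the theorem follows. ∎

## 4. Results

**The two normalisations.** The thresholds satisfy
$$\log\nu_{\rm loc}\sim2^{2/3}\log\nu_{\rm glob},$$
for every degree distribution covered by the theorem. When all moments are finite, more is true. By (2), $\kappa_{\rm loc}(2p)\approx\kappa_{\rm glob}(p)^2$, so for $0\le u<1$
$$\log\epsilon_{\rm loc}(\nu^2;\,2p)\sim\log\epsilon_{\rm glob}(\nu;\,p).$$
On logarithmic axes, the global curve is the local curve at twice the lengthscale, with the density of examples replaced by its square root.

**Erdős–Rényi graphs.** For mean degree $c>1$, eliminating $x$ gives $\alpha=c-\log c-\beta-e^{-\beta}$. Hence
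$$\theta=\sqrt2\int_0^\infty\big(c-\log c-y^2-e^{-y^2}\big)_+^{1/2}\,dy .$$
For $c=3$, the value used in [1], $\theta\simeq1.505$. The thresholds are then about $\exp(-1.31\,t^{1/3})$ for local and $\exp(-0.83\,t^{1/3})$ for global normalisation.

**The eigenvalue approximation.** The approximation of [2] solves
$$\hat\epsilon=\operatorname{Tr}\,C\Big(I+\frac{\nu C}{\sigma^2+\hat\epsilon}\Big)^{-1}.$$
For the global kernel this gives $\hat\epsilon\le(1+\sigma^2)\nu^{-1}\operatorname{Tr}\Pi+\operatorname{Tr}C(I-\Pi)$. Use (12) with $E=E_{u/2}$. Then $\hat\epsilon\to0$ for every $u<2$. Consequently,
$$\nu=\kappa_{\rm glob}^{\,b},\quad \tfrac13<b<\tfrac23\qquad\Longrightarrow\qquad\hat\epsilon\to0\ \text{ while }\ \epsilon\to1 .$$
The approximation was seen in [1] to be inaccurate in the middle of the learning curve at $p=10$. At large lengthscales its error becomes as large as it can be, at any fixed noise level.

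**Finite components.** Under local normalisation the components are independent, and as $\nu\to0$ almost all finite ones contain no example. On the whole graph, the error therefore falls at $\nu_{\rm loc}$ from $1$ to the fraction of vertices outside the giant. Global normalisation over the whole graph instead assigns asymptotically all the variance to finite components, which is why we normalise on the giant.

## 5. Conclusions

At large lengthscales the normalisation constant of the random walk kernel sets the sample size. Both normalisations obey the same cube-root law and lead to the same function $I$. Their thresholds differ because the mean return probability is much larger than the typical one.

The results have limits. For heavy-tailed degrees under global normalisation we locate the threshold, but do not determine the exponent of the error over the whole range. We do not treat graphs without leaves. Finally, $\log\nu$ is resolved only up to $o(p^{1/3})$, so the shape of the learning curve inside the transition remains open.

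## Appendix A. Details of trap analysis

Write $\mathcal D(f,f')=\sum_{\text{edges }xy}(f_x-f_y)(f'_x-f'_y)$ and $\mathcal D(f)=\mathcal D(f,f)$. This is the quadratic form of $L$ at $\sqrt d\,f$. If $f$ is supported in a finite set $W$, then Cauchy–Schwarz along a path leaving $W$ gives
$$\max f^2\le|W|\,\mathcal D(f).\tag{A1}$$
In particular $\lambda(W)\ge(\operatorname{vol}W)^{-2}$. The lazy walk has transition matrix $P=D^{-1/2}QD^{1/2}$.

### A.1. Hanging trees: proof of Lemma 1

The total progeny satisfies $\mathbb E[e^{\alpha|F|};|F|<\infty]=x$, with $x$ and $\alpha$ related as in section 2. Taking $\alpha=\alpha_*$ gives the size bound.

Put $\omega=\sqrt E$. Eliminate vertices from the leaves upwards in the form $\mathcal D(f)-E\sum d_vf_v^2$. The pivots are $1-\omega X_v$, where
$$X_v=\omega d_v+\sum_{c\text{ child of }v}\frac{X_c}{1-\omega X_c}.$$
Thus $\lambda(F)\le E$ exactly when this recursion reaches a value of at least $1/\omega$.

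Let $\alpha(X)$ solve $\beta(\alpha)=\alpha X^2/2$. It is continuous, decreasing and at most $2\beta(0)/X^2$. The function $\Psi(X)=\frac12\int_0^X\alpha$ is concave. Integrating the inverse function gives $\Psi(\infty)=\theta$.

*Upper bound.* Fix large $K,M$ and small $\delta$. By the size bound we may assume $|F|\le M/\omega$. If $\lambda(F)\le E$, some vertex has $X\ge K$ while all its descendants have $X<K$. The expected number of copies of a given descendant subtree in a finite $F$ is its probability times $(1-g'(x_0))^{-1}$. So it suffices to treat the case where this vertex is the root.

Let the *skeleton* consist of the vertices $v$ whose subtree $F_v$ has more than $\delta/\omega$ vertices. Off the skeleton, induction gives
$$\frac{X_c}{1-\omega X_c}\le\frac{\omega\operatorname{vol}F_c}{1-E|F_c|\operatorname{vol}F_c}\le(1+\delta)\,\omega\operatorname{vol}F_c .$$
The root is therefore in the skeleton. The skeleton has at most $M/\delta$ leaves, so its number of possible shapes is polynomial in $1/\omega$.

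Suppose the skeleton vertex $v$ has $j$ skeleton children. Let $m_v$ count $v$ together with the vertices of its other subtrees, which we call its decoration. Summing over skeleton children,
$$X_v\le\sum X_c+(1+\delta)\omega\Big(\sum X_c^2+2m_v+j-1\Big).$$
By concavity, $\Psi(X_v)-\sum\Psi(X_c)\le(1+\delta)\omega H_v$, where
$$H_v=\begin{cases}\alpha(X_c)m_v+\beta(\alpha(X_c)),&j=1,\\ \alpha_*m_v+\alpha_*j(K^2+1),&j\ne1.\end{cases}$$
Telescoping gives $\sum_vH_v\ge\Psi(K)/((1+\delta)\omega)$.

The GW weights of the decorations at $v$, multiplied by $e^{\alpha m_v}$, sum to at most $e^\alpha g^{(j)}(x)/j!$. For $j=1$ this equals $e^{-\beta(\alpha)}$. Now sum $e^{\sum H_v}$ over decorations from the root downwards, so that $X_c$ is fixed when $v$ is summed. Each vertex with $j=1$ contributes at most $1$. The boundedly many others contribute constants, because $x_*<1$.

The probability is thus at most a polynomial times $e^{-\Psi(K)/((1+\delta)\omega)}$. Let $K\to\infty$ and $\delta\to0$.

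*Lower bound.* Grow a spine upwards from a leaf, with
$$Y_0=0,\qquad Y_j=Y_{j-1}+\omega Y_{j-1}^2+2\omega m_j.$$
Sample the $j$th decoration with its GW weight multiplied by $e^{\alpha m_j+\beta(\alpha)}$, where $\alpha=\alpha(Y_{j-1})$. These weights sum to one. Stop when $Y_j\ge1/\omega$.

This takes at most $3/\omega$ steps. Indeed $Y$ grows by at least $2\omega$ per step, and $1/Y$ falls by at least $\omega/2$. The resulting tree has $\lambda\le E$, since otherwise the recursion for $X$ would be defined everywhere and dominate $Y$.

The tilted laws are bounded by a constant times the law at $\alpha_*$. So with probability $e^{-o(1/\omega)}$ every $m_j$ is at most $\omega^{-1/2}$. On that event the log-likelihood ratio is
$$\frac1{2\omega}\sum_j\alpha(Y_{j-1})(Y_j-Y_{j-1})\le\frac{\theta+o(1)}\omega .$$
To see this, note that the terms with $Y_{j-1}\le K$ form a Riemann sum of vanishing mesh. For the others $Y_j\le3Y_{j-1}$, so they are at most $6\beta(0)(1/Y_{j-1}-1/Y_j)$ and total $O(1/K)$.

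Each tree arises from at most $|F|=O(\omega^{-3/2})$ spines. This proves the lower bound. ∎

### A.2. Thin sets and islands: proof of Lemma 2

Represent a shape as a plane tree entered through one of its boundary edges, and put $\pi(W)=\prod_{x\in W}\pi_{d_x-1}$. Send mass $d_x\Phi(W,T)$ from each $x\in W$ to each outer neighbour of $W$. Before conditioning on survival, the two sides of an edge chosen in this way are independent GW trees. Mass transport then gives the stated inequality, with $\mathfrak m(W)$ a constant times $\pi(W)\operatorname{vol}W$.

Close the other $j$ boundary edges with leaves. This produces a hanging tree $F$ with
$$\lambda(F)\le\lambda(W),\qquad\operatorname{vol}W\le2|F|,\qquad j\le2\eta|F|,\qquad\mathbb P(F)=\pi(W)\pi_0^j.$$
The shape is recovered by naming the $j$ leaves. The shapes producing $F$ therefore have total weight $O(|F|)e^{o(1)|F|}\mathbb P(F)$. Lemma 1 gives the first two bounds. For the second, split at $|F|=Mp^{1/3}$ with $M$ large.

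Pairwise intersecting subtrees of a tree have a common vertex. So if $\lambda'(W)\le E$, then $W$ contains two disjoint subtrees with $\lambda\le E$. Cut an edge separating them, and close both parts as above. The weight $\pi$ factorises, and the position of the cut costs a factor linear in the size. This gives the third bound. ∎

We now recall the construction of [10]. The function $\iota(W)=\eta\operatorname{vol}W-|\partial W|$ is supermodular, and additive over components. A *core* is a nonempty finite set on which $\iota$ is larger than on every proper subset. Finite unions of cores are cores, and so are their components. *Islands* are the components of the union of all cores, and the *ocean* $O$ is the complement of that union.

By Lemma 2, each vertex lies in finitely many thin sets. Islands are therefore almost surely finite, and are thin cores.

Let $U\subset O$ be finite, and let $W$ be the union of the adjacent islands. A smallest maximiser of $\iota$ among the subsets of $U\cup W$ is a core or empty, so it lies in $W$. Hence $\iota(U\cup W)\le\iota(W)$. It follows that at least $\eta\operatorname{vol}U$ edges join $U$ to $O\setminus U$.

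In particular, no branch leaving an island is finite. Applying this inequality to the level sets of $f^2$, and then Cauchy–Schwarz, gives
$$\sum_{x\in O}d_xf_x^2\le2\eta^{-2}\mathcal D(f)\tag{A2}$$
for finitely supported $f$.

### A.3. The killed walk: proof of Lemma 3

Enlarging $S$ preserves the hypothesis, so by exhaustion we may take $S^c$ finite. Let $f\ge0$ vanish on $S$. For an island $W\not\subset S$, let $m_W$ be the maximum of $f$ on its outer neighbours, and put $f_W=(f-m_W)_+1_W$. Then
$$\sum_W\mathcal D(f_W)\le\mathcal D(f),\qquad\mathcal D(f_W)\le\mathcal D(f,f_W),\qquad\sum_Wm_W^r\le\sum_Odf^r\quad(r\ge1).$$
On $W$ we have $f^2\le(1+\eta)f_W^2+(1+\eta^{-1})m_W^2$. With (A2) this gives
$$\sum df^2\le\Big(\frac{1+\eta}{(1+3\eta)E}+O(\ell\eta^{-3})\Big)\mathcal D(f)\le\frac{\mathcal D(f)}{(1+\eta)E}.$$
This proves the first claim, and the case $r=2$.

For $r=q$, let $\chi\ge0$ and let $f\ge0$ solve $(I-D^{-1}A-E)f=\chi$ on $S^c$, with $f=0$ on $S$. Write $|f|^q=\sum df^q$. Testing the equation against $f_W$ gives
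$$\eta\,\mathcal D(f_W)\le\ell\,\big(Em_W+\max_W\chi\big)\max f_W.$$
By (A1), $\max f_W\le\eta^{-1}\ell^2(Em_W+\max_W\chi)$. Summing over islands,
$$|f|^q\le p^{0.4}\sum_Odf^q+p^{1.1}|\chi|^q .$$

Next test the equation against $f^{q-1}$. The elementary inequality $\mathcal D(f,f^{q-1})\ge(q-1)\mathcal D(f^{q/2})$, together with (A2), gives
$$\sum_Odf^q\le2\eta^{-3}\big(E|f|^q+|\chi|\,|f|^{q-1}\big).$$
Since $p^{0.4}\eta^{-3}E\to0$, these two bounds imply $|f|\le p^2|\chi|$. Thus $\|(L_{S^c}-E)^{-1}\|_{q\to q}\le p^2$.

Finally, the Neumann series has nonnegative terms, so
$$(Q_{S^c})^\tau\le a(1-E/a)^\tau(L_{S^c}-E)^{-1}$$
entrywise. ∎

### A.4. Accessible vertices: proof of Lemma 4

We first bound an exit time. Let $U\ni o$ have volume at most $e^\ell$ and meet only islands of volume at most $\ell$. Let $G$ be its Green function, so that $\mathcal D(G,f)=f_o$ for $f$ supported in $U$. The mean exit time is $a\sum dG$.

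Since $\mathcal D(G\wedge y)\le y$, (A2) gives $\operatorname{vol}(O\cap\{G\ge y\})\le2\eta^{-2}/y$. Integrating over $y$ yields $\sum_OdG\le2\eta^{-2}(1+\ell)$. On an island, $\mathcal D(G_W)\le G_W(o)$ and (A1) give $G\le m_W+\ell1_{o\in W}$. The mean exit time is therefore $O(\ell^2\eta^{-2})=o(h)$.

To *expand* a vertex is to reveal its children, which of them have infinite subtrees, and the entire subtrees of the others. Expand $o$ first. At each later step let $U$ consist of the expanded vertices and the revealed finite subtrees. Expand the outer neighbour at which the walk from $o$ is most likely to leave $U$ before time $h$.

This choice uses only revealed information, so the successive expansions are independent and identically distributed. Fix $k_*\ge2$ with $\pi_{k_*}>0$. Whenever an expansion has $k_*$ children and the first has a finite subtree, select that first child. The first $N$ selections are $x_1,\dots,x_N$, and their subtrees have the stated law.

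Let $\mathcal G$ be the event that the following all hold.

- The selections take at most $pN$ steps, and each selected subtree has volume at most $\ell$.
- After $pN$ steps, $\operatorname{vol}U\le e^\ell$.
- Among the vertices expanded by then, the degrees not exceeding $N$ sum to at most $p^2N$.
- The walk has probability at most $1/4$ of visiting, by time $h$, a vertex of degree above $N$ or an island of volume above $\ell$.

The first three conditions fail with probability $O(e^{-c\ell})$. For the first, use a binomial bound and Lemma 1. For the second, use Markov's inequality. For the third, the sum divided by $pN$ has a bounded exponential moment.

For an equivariant set $S$, reversibility and mass transport give $\mathbb E\sum_{x\in S}P^\tau_{ox}\le\mathbb E[d_o;o\in S]$. So the fourth condition fails with probability $\lesssim\delta_N$.

On $\mathcal G$, apply the exit time bound to $U$ with the large islands removed. With probability at least $1/2$, the walk leaves $U$ before time $h$ along one of at most $p^2N$ edges. Each expanded vertex is thus reached before time $h$ with probability at least $1/(2p^2N)$. One further step reaches a selected child. Since $Q^\tau_{ox}=\sqrt{d_o/d_x}\,P^\tau_{ox}$, we get $R(o,x_k)\ge\rho$ for a deterministic $\rho\approx1/N$.

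Finally, $\sum_xR(o,x)\le(h+1)\sqrt{d_o}$. Mass transport therefore gives
$$\mathbb E\sum_x1_{\{R(o,x)\ge\rho,\ d_x\le\ell\}}\Phi(x)\le(h+1)\sqrt\ell\,\rho^{-1}\,\mathbb E\Phi(o),$$
which is the last claim. ∎

### A.5. A single trap: proof of Lemma 5

Consider the hanging trees with volume at most $\ell$ and $(1+\eta)E\le\lambda\le(1+\eta')E$. If $\eta'\to0$ slowly enough, Lemma 1 shows that they have GW probability $\approx n(E)$. Let $\mathcal A$ be the event that $o$ is the root of such a tree $F$. Since $d\,\mathsf p_d\propto\pi_{d-1}$, this event has the stated probability and branch law.

Put $y=(1-E/a)^{-1}$. By hypothesis, $n(E')e^{\tau(E-E')/a}\le Z(t/2)e^{tE/2}\le1$ for $E'\le E$ and $\tau\le h$. Lemma 3 and (5) then show that, with probability $1-o(1)$,
$$\sum_{\tau\le h}y^\tau\|(Q^\circ)^\tau\delta_o\|_q\lesssim1 .$$
The same bound holds for paths confined to $F$. Cutting paths at their last visit to $o$, it remains to prove $\sum_{\tau\le h}y^\tau Q^\tau_{oo}\lesssim1$.

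Let $r_{\rm in}$ be the generating function at $y$ of first returns to $o$ inside $F$, including the holding step. Let $r_{\rm out}$ be that of first returns through the branch, truncated at time $h$. By renewal, it suffices to show $1-r_{\rm in}-r_{\rm out}\gtrsim1$.

For returns inside $F$ we have $(1-r_{\rm in})^{-1}=(a/y)\,[(L_F-E)^{-1}]_{oo}$. Also $L_F^{-1}\delta_o=\sqrt{d_o\,d}\;1_F$. The resolvent identity gives
$$[(L_F-E)^{-1}]_{oo}\le d_o\big(1+2E\ell/\eta\big).$$
Hence $1-r_{\rm in}\ge(1-o(1))/(ad_o)$.

For returns through the branch, (7) and monotonicity in time give $\mathbb EQ^\tau_{oo}\le Z(\tau/a)^{1-o(1)}$ as $\tau\to\infty$. In particular the tree is transient. The hypothesis and $\tau/h\le(\tau/h)^{1/3}$ give $y^\tau\le Z(\tau/a)^{-(1-c/2)}$ for $\tau\le h$. By dominated convergence,
$$\mathbb E\sum_{\tau\le h}(y^\tau-1)(Q^\circ)^\tau_{oo}\to0 .$$

Let $e_*>0$ be the probability that the walk from the first vertex of the branch never hits $o$. Its law does not depend on $p$. First-return weights through the branch are $1/d_o$ times those in $T^\circ$. Therefore $r_{\rm out}\le(1-e_*+o(1))/(ad_o)$ in probability, and
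$$1-r_{\rm in}-r_{\rm out}\ge\frac{e_*-o(1)}{ad_o}\gtrsim1$$
with probability $1-o(1)$. ∎
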